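# A Short Proof of Multiplier Bootstrap Validity for Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Sheshukova et al. (2026) on the accuracy, in convex distance, of the multiplier bootstrap for averaged Stochastic Gradient Descent (SGD). For both the original and the perturbed trajectory, the linearization error is controlled by one scalar, the sum of squared distances to the minimizer. One exponential supermartingale bounds this sum. The proof needs no last-iterate estimates, no stability analysis under replacement of an observation, and no normal approximation theory for nonlinear statistics. It also removes the logarithm from the leading term and lowers the powers of the dimension.

## 1 INTRODUCTION

Let $f:\mathbb R^d\to\mathbb R$ be smooth and strongly convex, with minimizer $\theta^\star$, and suppose that only unbiased estimates $F(\theta,\xi)$ of its gradient are available. Given i.i.d. observations $\xi_k$ and a deterministic starting point $\theta_0$, SGD and its Polyak–Ruppert average are
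$$
\theta_k=\theta_{k-1}-\alpha_kF(\theta_{k-1},\xi_k),\qquad \bar\theta_n=\frac1n\sum_{k=0}^{n-1}\theta_k. \tag{1}
$$
The error $\sqrt n(\bar\theta_n-\theta^\star)$ is asymptotically normal (Polyak and Juditsky, 1992), but its covariance is unknown. To build confidence sets, Fang et al. (2018) proposed rerunning (1) with randomly weighted steps.

For step sizes of order $k^{-\gamma}$ with $1/2<\gamma<1$, Sheshukova et al. (2026, Theorem 1) proved that this bootstrap reproduces the probabilities of all convex sets up to an error
$$
\frac{C_1'\sqrt{\log n}}{n^{1/2}}+\frac{C_2'\log n}{n^{\gamma-1/2}}+\frac{C_3'(\log n)^{3/2}}{n^{\gamma/2}}, \tag{2}
$$
with probability at least $1-2/n$. We refer to their paper as [S].

The proof in [S] uses different methods for the sampling law (the "real world") and the conditional law (the "bootstrap world"). In the real world it applies the inequality of Shao and Zhang (2022) for nonlinear statistics. This requires second and fourth moments of every iterate, and of its change when one observation is replaced. In the bootstrap world it uses a separate concentration bound for every iterate, based on Madden et al. (2024). We show that neither analysis is needed. The contributions are the following.

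- We bound an exponential moment of $\sum_k\|\theta_{k-1}-\theta^\star\|^2$ by a one-step computation that telescopes (Proposition 1). This is our only estimate on the size of the iterates, and it covers both worlds.
- We deduce (2) under the assumptions of [S]. The results we quote are the Berry–Esseen theorem for independent sums, the Gaussian perimeter bound for convex sets, and the inequalities of Rosenthal and Pinsker.
- The resulting bound is stronger than (2). Its leading term is $n^{1/2-\gamma}$ with no logarithm, and it holds for all $n\ge e^4$.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\|X\|_{L^r}=(\mathbb E\|X\|^r)^{1/r}$. Sums without limits run over $1\le k\le n-1$. Throughout, $p=\log n$ and $Y\sim\mathcal N(0,I_d)$. The relation $a\lesssim b$ means $a\le cb$ with an *absolute* constant $c$. With $\mathsf C$ the class of convex Borel sets in $\mathbb R^d$, we put $\mathsf d_{\mathsf C}(X,X')=\sup_{B\in\mathsf C}|\mathbb P(X\in B)-\mathbb P(X'\in B)|$. We write $\zeta\in\mathrm{SG}(s^2)$ if $\mathbb Ee^{\langle u,\zeta\rangle}\le e^{s^2\|u\|^2/2}$ for all $u\in\mathbb R^d$.

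**Literature review.** The closest work is [S], and we keep three of its ideas. We normalize by the covariance $\Sigma_n$ of the linearized recursion. We remove a small remainder by enlarging convex sets, as [S] does in the bootstrap world. We pass from joint to conditional bounds by Markov's inequality.

For linear stochastic approximation, bootstrap rates were obtained by Samsonov et al. (2024) and Butyrin et al. (2025, 2026). The last of these reaches $\sqrt{\log n/n}$ for bounded coefficients, using the linear structure. Cai et al. (2026) improve the dimension dependence of the Shao–Zhang inequality, but their bound still involves replacing single observations.

The devices behind Proposition 1 are known in other settings. Telescoping $\|\theta_k-\theta^\star\|^2/\alpha_k$ is standard in regret analysis (Hazan et al., 2007). High-probability forms of that argument appear in Kakade and Tewari (2008) and Harvey et al. (2019), and Liu et al. (2023) use moment generating functions for a similar purpose. Bach (2014) controls the Taylor remainder of averaged SGD through accumulated function values. Linearizing a squared norm by a Gaussian integral is classical; see Hsu et al. (2012) and, in the centered case, [S]. Our use of Rosenthal's inequality is in the spirit of Durmus et al. (2025).

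## 2 MAIN RESULTS

Let $w_1,\dots,w_{n-1}$ be i.i.d. weights of mean one and variance one, independent of the data. The bootstrap trajectory starts at $\theta_0^{\mathsf b}=\theta_0$ and follows
$$
\theta_k^{\mathsf b}=\theta_{k-1}^{\mathsf b}-\alpha_kw_kF(\theta_{k-1}^{\mathsf b},\xi_k),\qquad \bar\theta_n^{\mathsf b}=\frac1n\sum_{k=0}^{n-1}\theta_k^{\mathsf b}. \tag{3}
$$
Write $\mathbb P^{\mathsf b}$ for probability conditional on $\xi_1,\dots,\xi_{n-1}$. The quantity to be bounded is
$$
\rho_n=\sup_{B\in\mathsf C}\Big|\mathbb P^{\mathsf b}\big(\sqrt n(\bar\theta_n^{\mathsf b}-\bar\theta_n)\in B\big)-\mathbb P\big(\sqrt n(\bar\theta_n-\theta^\star)\in B\big)\Big|.
$$

**Assumptions.** These are conditions A1–A5 of [S]. Put $G=\nabla^2f(\theta^\star)$.

**A1.** $f\in C^2$, and $\mu I\preceq\nabla^2f(\theta)\preceq L_1I$ for all $\theta$, with $\mu>0$.

**A2.** The $\xi_k$ are i.i.d., and $F(\theta,z)=\nabla f(\theta)+\eta(z)+g(\theta,z)$, where:

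1. $\eta(\xi_1)$ is centered, and its covariance $\Sigma_\xi$ has smallest eigenvalue $\lambda>0$;
2. $g(\theta,\xi_1)$ is centered, $g(\theta^\star,\cdot)=0$, and $\|g(\theta,\xi_1)-g(\theta',\xi_1)\|_{L^r}\le L_2\|\theta-\theta'\|$ for all $\theta,\theta'$ and $2\le r\le\log n$;
3. $\eta(\xi_1)+g(\theta,\xi_1)\in\mathrm{SG}(C_\xi^2)$ for all $\theta$.

**A3.** For some $L_3,\beta>0$, $\|\nabla^2f(\theta)-G\|\le L_3\|\theta-\theta^\star\|$ whenever $\|\theta-\theta^\star\|\le\beta$.

**A4.** $0<W_{\min}\le w_1\le W_{\max}<\infty$ almost surely.

**A5.** $\alpha_k=c_0(k_0+k)^{-\gamma}$, where $1/2<\gamma<1$, $2c_0W_{\max}^2L_1^2\le1$ and, with $m=\mu W_{\min}$,
$$
k_0^{1-\gamma}\ge \frac{2\gamma}{mc_0},\qquad k_0^\gamma\ge \frac1m.
$$

**Discussion of assumptions.** Since $\mathbb Ew_1=1$, we have $W_{\min}\le1\le W_{\max}$, so $m\le\mu\le L_1$. Condition A5 gives $\alpha_0\le c_0m\le m/(2W_{\max}^2L_1^2)$. Hence
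$$
\alpha_kW_{\max}L_1\le\frac12\quad(k\ge0),\qquad \frac1{\alpha_k}-\frac1{\alpha_{k-1}}\le\frac{\gamma k_0^{\gamma-1}}{c_0}\le\frac m2\quad(k\ge1). \tag{4}
$$
Let $L_H=\max(L_3,2L_1/\beta)$. Then $\|\nabla^2f(\theta)-G\|\le L_H\|\theta-\theta^\star\|$ everywhere, by A3 inside the ball of radius $\beta$ and by A1 outside it. Integrating along a segment gives
$$
\|H(\theta)\|\le L_H\|\theta-\theta^\star\|^2,\qquad\text{where } H(\theta)=\nabla f(\theta)-G(\theta-\theta^\star). \tag{5}
$$

### 2.1 Non-asymptotic validity of the bootstrap

Set $\sigma=W_{\max}C_\xi$, $L=W_{\max}(L_1+L_2)$, and
$$
K=\frac{4L_1}{\mu\sqrt\lambda},\qquad \kappa=KC_\xi,\qquad C_S=\frac{2\|\theta_0-\theta^\star\|^2}{m\alpha_0}+\frac{4\sigma^2(1+dmc_0)}{m^2(1-\gamma)}.
$$
Taking $\theta=\theta^\star$ in A2 shows that $\eta(\xi_1)\in\mathrm{SG}(C_\xi^2)$. In particular $\lambda\le C_\xi^2$ and $\kappa\ge1$.

**Theorem 1.** *Assume A1–A5 and $n\ge e^4$. With probability at least $1-2/n$,*
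$$
\rho_n\le\frac{C_1\sqrt{\log n}}{n^{1/2}}+\frac{C_2}{n^{\gamma-1/2}}+\frac{C_3\log n}{n^{\gamma/2}}, \tag{6}
$$
*where, for an absolute constant $c$,*
$$
C_1=c\Big(W_{\max}\kappa^3d^{7/4}+\frac{d^{1/4}K\|\theta_0-\theta^\star\|+\mu^{-1}}{\alpha_0}\Big),\quad C_2=c\,d^{1/4}KL_HC_S,\quad C_3=c\,d^{1/4}KL\sqrt{C_S}.
$$

**Remark 1.** Theorem 1 implies (2). The sample-size condition A6 of [S] includes $n\ge e^4$, and we do not need its other part. We do not track the numerical factor $c$. Apart from that factor nothing is lost in the constants, since Appendix F shows that $C_i\lesssim C_i'$ for $i=1,2,3$.

**Remark 2.** Suppose $\|\theta_0-\theta^\star\|\lesssim\sqrt d$ and the other parameters do not depend on $d$. Then $C_1,C_2,C_3$ have orders $d^{7/4},d^{5/4},d^{3/4}$. The corresponding orders in [S] are $d^2,d^{3/2},d^{3/2}$.

*Proof sketch of Theorem 1.* After multiplication by one deterministic matrix, the two statistics in $\rho_n$ become
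$$
\sum X_k+R\qquad\text{and}\qquad\sum(w_k-1)X_k+(R^{\mathsf b}-R).
$$
Here the $X_k$ are independent and centered, and their covariances sum to $I$. Section 2.2 bounds $R$ and $R^{\mathsf b}$ by the same argument. Section 2.3 gives one inequality that compares either statistic with $Y$. Appendix A combines these results.

### 2.2 Linearization in both worlds

Let either $v_k=1$ for all $k$, or $v_k=w_k$ for all $k$. Let $\theta_k^v$ be the corresponding trajectory, (1) or (3), and let $\bar\theta_n^v$ be its average. In both cases $v_k\in[W_{\min},W_{\max}]$ and $\mathbb Ev_k=1$. Put
$$
x_k=\theta_k^v-\theta^\star,\qquad S=\sum\|x_{k-1}\|^2.
$$

**Proposition 1.** *Under the assumptions of Theorem 1, for both choices of $v$,*
$$
\mathbb E\exp\Big(\frac{m^2S}{4\sigma^2}\Big)\le\exp\Big(\frac{m\|x_0\|^2}{2\sigma^2\alpha_0}+dm\sum\alpha_k\Big). \tag{7}
$$
*Consequently, $\|S\|_{L^p}\le C_Sn^{1-\gamma}$.*

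As in [S], define for $0\le k\le n-1$
$$
Q_k=\alpha_k\sum_{j=k}^{n-1}\prod_{i=k+1}^j(I-\alpha_iG),\qquad \Sigma_n=\frac1n\sum Q_k\Sigma_\xi Q_k,
$$
where an empty product is $I$. Each $Q_k$ is a polynomial in $G$, hence symmetric.

**Proposition 2.** *Under the assumptions of Theorem 1, suppose also that $n\ge4/(\mu\alpha_0)$. Then $\Sigma_n$ is invertible, and the matrices $A_k=n^{-1/2}\Sigma_n^{-1/2}Q_k$ satisfy $\|A_k\|\le K/\sqrt n$. Put $X_k=-A_k\eta(\xi_k)$. For both choices of $v$,*
$$
\sqrt n\,\Sigma_n^{-1/2}(\bar\theta_n^v-\theta^\star)=\sum v_kX_k+R^v, \tag{8}
$$
*where*
$$
\|R^v\|_{L^p}\lesssim\delta_n:=K\Big(\frac{\|x_0\|}{\alpha_0\sqrt n}+\frac{L_HC_S}{n^{\gamma-1/2}}+\frac{L\sqrt{C_S}\,\log n}{n^{\gamma/2}}\Big).
$$

**Discussion.** The remainder consists of an initial-condition term, a Taylor error and a martingale. The Taylor error and the predictable variation of the martingale are both bounded by multiples of $S$, so individual iterates never need to be estimated.

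This also explains why the logarithm disappears. Bounding each iterate separately gives $\|S\|_{L^p}$ of order $p\sum\alpha_k$, whereas (7) gives order $p+\sum\alpha_k$.

### 2.3 Gaussian approximation in both worlds

The next lemma allows a singular covariance. We therefore need no lower bound on the bootstrap covariance matrix.

**Lemma 1.** *Let $Z_k$ be independent centered random vectors in $\mathbb R^d$ with finite third moments, and let $V=\sum\mathbb EZ_kZ_k^\top$. For any random vector $R$ on the same probability space and any $\varepsilon>0$,*
$$
\mathsf d_{\mathsf C}\Big(\sum Z_k+R,\;Y\Big)\le165\,d^{1/4}\sum\mathbb E\|Z_k\|^3+2\|V-I\|_{\mathrm F}+d^{1/4}\varepsilon+\mathbb P(\|R\|\ge\varepsilon).
$$

In both applications, the first two terms are controlled by the random variable
$$
\Lambda=d^{1/4}W_{\max}\sum\|X_k\|^3+\Big\|\sum X_kX_k^\top-I\Big\|_{\mathrm F}.
$$

**Lemma 2.** *Under the assumptions of Proposition 2, $\|\Lambda\|_{L^p}\lesssim W_{\max}\kappa^3d^{7/4}\sqrt{p/n}$.*

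## 3 CONCLUSION

The bootstrap theorem of [S] follows from one supermartingale bound and classical inequalities for sums. The argument uses the sub-Gaussian condition in both worlds, as the assumptions of that theorem permit. It does not replace the separate Gaussian approximation results of [S] that assume only four moments. We make no claim that the rate (6) is optimal for the bootstrap.

## References

Bach, F. (2014). Adaptivity of averaged stochastic gradient descent to local strong convexity for logistic regression. *J. Mach. Learn. Res.* 15, 595–627.

Bentkus, V. (2005). A Lyapunov-type bound in $\mathbb R^d$. *Theory Probab. Appl.* 49, 311–323.

Butyrin, B., Moulines, E., Naumov, A., Samsonov, S., Shao, Q.-M. and Zhang, Z.-S. (2025). Improved central limit theorem and bootstrap approximations for linear stochastic approximation. arXiv:2510.12375.

Butyrin, B., Moulines, E., Naumov, A. and Samsonov, S. (2026). Sharp Gaussian approximation for Polyak–Ruppert averaged linear stochastic approximation. arXiv:2611.15442.

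Cai, Z.-J., Yang, J.-C. and Zhang, Z.-S. (2026). Improved Berry–Esseen bounds for multivariate nonlinear statistics in convex distance. arXiv:2610.10022.

Durmus, A., Moulines, E., Naumov, A. and Samsonov, S. (2025). Finite-time high-probability bounds for Polyak–Ruppert averaged iterates of linear stochastic approximation. *Math. Oper. Res.* 50, 935–964.

Fang, Y., Xu, J. and Yang, L. (2018). Online bootstrap confidence intervals for the stochastic gradient descent estimator. *J. Mach. Learn. Res.* 19(78), 1–21.

Harvey, N. J. A., Liaw, C. and Randhawa, S. (2019). Simple and optimal high-probability bounds for strongly-convex stochastic gradient descent. arXiv:1909.00843.

Hazan, E., Agarwal, A. and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Mach. Learn.* 69, 169–192.

Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17, no. 52.

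Kakade, S. M. and Tewari, A. (2008). On the generalization ability of online strongly convex programming algorithms. *NeurIPS* 21.

Liu, Z., Nguyen, T. D., Nguyen, T. H., Ene, A. and Nguyen, H. L. (2023). High probability convergence of stochastic gradient methods. *ICML*.

Madden, L., Dall'Anese, E. and Becker, S. (2024). High probability convergence bounds for non-convex stochastic gradient descent with sub-Weibull noise. *J. Mach. Learn. Res.* 25.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Lecture Notes in Math.* 1807, 169–187.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1679–1706.

Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30, 838–855.

Raič, M. (2019). A multivariate Berry–Esseen theorem with explicit constants. *Bernoulli* 25, 2824–2853.

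Samsonov, S., Moulines, E., Shao, Q.-M., Zhang, Z.-S. and Naumov, A. (2024). Gaussian approximation and multiplier bootstrap for Polyak–Ruppert averaged linear stochastic approximation with applications to TD learning. *NeurIPS* 37.

Shao, Q.-M. and Zhang, Z.-S. (2022). Berry–Esseen bounds for multivariate nonlinear statistics with applications to M-estimators and stochastic gradient descent algorithms. *Bernoulli* 28, 1548–1576.

[S] Sheshukova, M., Samsonov, S., Belomestny, D., Moulines, E., Shao, Q.-M., Zhang, Z.-S. and Naumov, A. (2026). Gaussian approximation and multiplier bootstrap for stochastic gradient descent. *AISTATS*. arXiv:2502.06719.

## A Proof of Theorem 1

Take $c\ge4$. If $n<4/(\mu\alpha_0)$, the first term of (6) exceeds one and the claim is trivial. Otherwise Proposition 2 applies. Write $R$ and $R^{\mathsf b}$ for its remainders when $v=1$ and $v=w$, respectively. By (8),
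$$
T:=\sqrt n\,\Sigma_n^{-1/2}(\bar\theta_n-\theta^\star)=\sum X_k+R,
$$
$$
T^{\mathsf b}:=\sqrt n\,\Sigma_n^{-1/2}(\bar\theta_n^{\mathsf b}-\bar\theta_n)=\sum(w_k-1)X_k+(R^{\mathsf b}-R).
$$

Choose $\varepsilon>0$ with $e^2(\|R\|_{L^p}+\|R^{\mathsf b}\|_{L^p})\le\varepsilon\lesssim\delta_n$. Since $e^{-p}=1/n$, Markov's inequality gives
$$
\mathbb P(\|R\|\ge\varepsilon)\le n^{-2},\qquad \mathbb P(\|R^{\mathsf b}-R\|\ge\varepsilon)\le n^{-2}.
$$
By Markov's inequality again, each of the two conditions
$$
\Lambda\le e\|\Lambda\|_{L^p},\qquad \mathbb P^{\mathsf b}(\|R^{\mathsf b}-R\|\ge\varepsilon)\le1/n
$$
fails with probability at most $1/n$. Let $\Omega$ be the event that both hold. It depends only on the data, and $\mathbb P(\Omega)\ge1-2/n$.

Now apply Lemma 1 twice.

- *To $T$ under $\mathbb P$,* with $Z_k=X_k$. Here $V=I$ by the definition of $\Sigma_n$, and $d^{1/4}\sum\mathbb E\|X_k\|^3\le\mathbb E\Lambda\le\|\Lambda\|_{L^p}$.
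- *To $T^{\mathsf b}$ under $\mathbb P^{\mathsf b}$,* with $Z_k=(w_k-1)X_k$ and the data fixed in $\Omega$. Here $V=\sum X_kX_k^\top$ and $\mathbb E|w_k-1|^3\le W_{\max}\operatorname{Var}w_k=W_{\max}$. The first two terms of Lemma 1 are therefore at most $165\Lambda\le165e\|\Lambda\|_{L^p}$ in total.

In each case the convex distance to $Y$ is $\lesssim\|\Lambda\|_{L^p}+d^{1/4}\delta_n+1/n$. The map $\Sigma_n^{-1/2}$ induces a bijection of $\mathsf C$. So by the triangle inequality and Lemma 2, on $\Omega$,
$$
\rho_n\lesssim W_{\max}\kappa^3d^{7/4}\sqrt{\frac{\log n}{n}}+d^{1/4}\delta_n.
$$
This gives (6). ∎

## B Proof of Proposition 1

Let $\mathbb E_k$ denote expectation given $(\xi_j,w_j)_{j\le k}$. Write $x_k=y+\zeta$, where
$$
y=x_{k-1}-\alpha_kv_k\nabla f(\theta_{k-1}^v),\qquad \zeta=-\alpha_kv_k\big(\eta(\xi_k)+g(\theta_{k-1}^v,\xi_k)\big).
$$
We have $\nabla f(\theta_{k-1}^v)=\bar Gx_{k-1}$, where $\bar G=\int_0^1\nabla^2f(\theta^\star+ux_{k-1})\,du$ has spectrum in $[\mu,L_1]$. Hence (4) gives $\|y\|\le(1-m\alpha_k)\|x_{k-1}\|$. Given the past and $v_k$, the vector $y$ is fixed and $\zeta\in\mathrm{SG}(\alpha_k^2\sigma^2)$.

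Put $U_k=m\|x_k\|^2/(2\sigma^2\alpha_k)$. Apply Lemma 3(a) of Appendix E with $s=\alpha_k\sigma$ and $t=m\alpha_k\le1/2$, and then use (4):
$$
\log\mathbb E_{k-1}e^{U_k}\le dm\alpha_k+\frac m{2\sigma^2}\Big(\frac1{\alpha_k}-m\Big)\|x_{k-1}\|^2\le dm\alpha_k+U_{k-1}-\frac{m^2}{4\sigma^2}\|x_{k-1}\|^2.
$$
Therefore
$$
\exp\Big(U_k+\frac{m^2}{4\sigma^2}\sum_{j=1}^k\|x_{j-1}\|^2-dm\sum_{j=1}^k\alpha_j\Big)
$$
is a supermartingale starting at $e^{U_0}$. Taking $k=n-1$ and using $U_{n-1}\ge0$ proves (7).

Lemma 3(b) now gives $\|S\|_{L^p}\le4\sigma^2m^{-2}(U_0+dm\sum\alpha_k+p)$. Both $p$ and $\sum\alpha_k/c_0$ are at most $n^{1-\gamma}/(1-\gamma)$, so $\|S\|_{L^p}\le C_Sn^{1-\gamma}$. ∎

## C Proof of Proposition 2

### C.1 Bounds for $Q_k$ and $\Sigma_n$

The matrices $P_k=Q_k/\alpha_k$ satisfy
$$
P_{n-1}=I,\qquad P_{k-1}=I+P_k(I-\alpha_kG). \tag{9}
$$
We show by backward induction that $\|P_k\|\le2/(\mu\alpha_k)$, that is, $\|Q_k\|\le2/\mu$. This holds for $k=n-1$ because $\mu\alpha_{n-1}\le1/2$. If it holds for $k$, then (4) and $m\le\mu$ give
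$$
\|P_{k-1}\|\le1+\frac2\mu\Big(\frac1{\alpha_k}-\mu\Big)\le1+\frac2\mu\Big(\frac1{\alpha_{k-1}}-\frac\mu2\Big)=\frac2{\mu\alpha_{k-1}}.
$$
In particular $\|P_0\|\le n/2$.

Summing (9) gives $\sum Q_k=G^{-1}(nI-P_0)$. For a unit vector $u$, the Cauchy–Schwarz inequality then yields
$$
u^\top\Sigma_nu\ge\frac\lambda n\sum\|Q_ku\|^2\ge\lambda\Big\|\frac1n\sum Q_ku\Big\|^2=\lambda\big\|G^{-1}(I-P_0/n)u\big\|^2\ge\frac\lambda{4L_1^2}.
$$
Thus $\Sigma_n$ is invertible and $\|A_k\|\le K/\sqrt n$ for $0\le k\le n-1$.

### C.2 The expansion

Write the recursion as $x_k=(I-\alpha_kG)x_{k-1}-\alpha_ku_k$, where
$$
u_k=v_k\eta(\xi_k)+H(\theta_{k-1}^v)+\Delta_k,\qquad \Delta_k=v_kg(\theta_{k-1}^v,\xi_k)+(v_k-1)\nabla f(\theta_{k-1}^v).
$$
By (9), $P_{k-1}x_{k-1}-P_kx_k=x_{k-1}+Q_ku_k$. Summing over $k$ gives $\sum_{k=0}^{n-1}x_k=P_0x_0-\sum Q_ku_k$. This is (8), with
$$
R^v=\frac{A_0x_0}{\alpha_0}-\sum A_kH(\theta_{k-1}^v)-\sum A_k\Delta_k.
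$$

### C.3 Bounds for $R^v$

The first term has norm at most $K\|x_0\|/(\alpha_0\sqrt n)$. By (5), the second has norm at most $KL_HS/\sqrt n$.

For the third, A1, A2 and $|v_k-1|\le W_{\max}$ give
$$
\mathbb E_{k-1}\Delta_k=0,\qquad \mathbb E_{k-1}\|\Delta_k\|^r\le L^r\|x_{k-1}\|^r\quad\text{for } r\in\{2,p\}.
$$
Hence $\sum\mathbb E_{k-1}\|\Delta_k\|^r\le L^rS^{r/2}$ for both values of $r$. Rosenthal's inequality (12) gives
$$
\Big\|\sum A_k\Delta_k\Big\|_{L^p}\lesssim\frac{KLp}{\sqrt n}\,\|S^{1/2}\|_{L^p}\le\frac{KLp}{\sqrt n}\,\|S\|_{L^p}^{1/2}.
$$
Inserting $\|S\|_{L^p}\le C_Sn^{1-\gamma}$ from Proposition 1, we obtain $\|R^v\|_{L^p}\lesssim\delta_n$. ∎

## D Proofs of Lemmas 1 and 2

### D.1 Proof of Lemma 1

Let $W=\sum Z_k$ and $h=\|V-I\|_{\mathrm F}$. We first show that
$$
\mathsf d_{\mathsf C}(W,Y)\le165\,d^{1/4}\sum\mathbb E\|Z_k\|^3+2h.
$$
This is trivial if $h>1/2$. Otherwise the eigenvalues $\nu_i$ of $V$ are at least $1/2$. Applying (10) to the vectors $V^{-1/2}Z_k$ bounds $\mathsf d_{\mathsf C}(W,V^{1/2}Y)$ by the first term, since $58\cdot2^{3/2}<165$. Moreover $\nu-1-\log\nu\le(\nu-1)^2$ for $\nu\ge1/2$, so Pinsker's inequality gives
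$$
\mathsf d_{\mathsf C}(V^{1/2}Y,Y)^2\le\frac12\mathrm{KL}\big(\mathcal N(0,V)\,\|\,\mathcal N(0,I)\big)=\frac14\sum_{i=1}^d(\nu_i-1-\log\nu_i)\le\frac{h^2}4.
$$
The triangle inequality proves the claim.

Now let $B\in\mathsf C$, and let $B^{\pm\varepsilon}$ be the convex sets defined in Appendix E.1. Then
$$
\mathbb P(W\in B^{-\varepsilon})-\mathbb P(\|R\|\ge\varepsilon)\le\mathbb P(W+R\in B)\le\mathbb P(W\in B^\varepsilon)+\mathbb P(\|R\|\ge\varepsilon).
$$
On either side, replacing $W$ by $Y$ costs at most $\mathsf d_{\mathsf C}(W,Y)$. By (11), replacing $B^{\pm\varepsilon}$ by $B$ then costs at most $d^{1/4}\varepsilon$. ∎

### D.2 Proof of Lemma 2

We have $X_k\in\mathrm{SG}(\kappa^2/n)$. Lemma 3(a) with $y=0$ and $t=1/2$ gives $\mathbb E\exp(n\|X_k\|^2/(4\kappa^2))\le e^{d/2}$. By Lemma 3(b), for $r\ge2$,
$$
\|X_k\|_{L^r}^2\le\frac{2\kappa^2(d+r)}n\le b^2r,\qquad\text{where } b^2=\frac{3\kappa^2d}n.
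$$
Let $M_k=X_kX_k^\top$, with the Frobenius norm, or $M_k=\|X_k\|^3$. The $M_k$ are independent and have norm $\|X_k\|^j$, with $j=2$ or $j=3$ respectively. Since $n^{1/p}=e$ and $p^2\lesssim\sqrt n$, inequality (12) yields
$$
\Big\|\sum(M_k-\mathbb EM_k)\Big\|_{L^p}\lesssim b^j\big(\sqrt{pn}+n^{1/p}p^{1+j/2}\big)\lesssim b^j\sqrt{pn}.
$$
Finally, $\sum\mathbb EX_kX_k^\top=I$ and $\sum\mathbb E\|X_k\|^3\lesssim nb^3$. Using $p\le n$, we get
$$
\|\Lambda\|_{L^p}\lesssim d^{1/4}W_{\max}\,nb^3+b^2\sqrt{pn}\lesssim W_{\max}\kappa^3d^{7/4}\sqrt{p/n}.\qquad ∎
$$

## E Technical bounds

### E.1 Quoted results

*Berry–Esseen theorem* (Bentkus, 2005; the constant follows from Raič, 2019, Theorem 1.1). If $Z_k$ are independent centered vectors in $\mathbb R^d$ with $\sum\mathbb EZ_kZ_k^\top=I$, then
$$
\mathsf d_{\mathsf C}\Big(\sum Z_k,\;Y\Big)\le58\,d^{1/4}\sum\mathbb E\|Z_k\|^3. \tag{10}
$$

*Gaussian perimeter of convex sets* (Raič, 2019, Proposition 1.1 and Theorem 1.2). For $B\in\mathsf C$ and $\varepsilon>0$, the sets $B^\varepsilon=\{x:\operatorname{dist}(x,B)\le\varepsilon\}$ and $B^{-\varepsilon}=\{x:\operatorname{dist}(x,\mathbb R^d\setminus B)\ge\varepsilon\}$ are convex, and
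$$
\mathbb P(Y\in B^\varepsilon\setminus B)\le d^{1/4}\varepsilon,\qquad \mathbb P(Y\in B\setminus B^{-\varepsilon})\le d^{1/4}\varepsilon. \tag{11}
$$

*Rosenthal's inequality* (Pinelis, 1994, Theorem 4.1). Let $D_k$ be martingale differences for a filtration $(\mathcal F_k)$, with values in a Euclidean space of any dimension. For $r\ge2$,
$$
\Big\|\sum D_k\Big\|_{L^r}\lesssim\sqrt r\,\Big\|\Big(\sum\mathbb E\big[\|D_k\|^2\mid\mathcal F_{k-1}\big]\Big)^{1/2}\Big\|_{L^r}+r\Big(\sum\mathbb E\|D_k\|^r\Big)^{1/r}. \tag{12}
$$
Pinelis states this with the smaller quantity $\mathbb E\max_k\|D_k\|^r$ in place of the last sum.

### E.2 Exponential moments

**Lemma 3.** *(a) If $\zeta\in\mathrm{SG}(s^2)$, $y\in\mathbb R^d$ and $0<t\le1/2$, then*
$$
\mathbb E\exp\Big(\frac{t\|y+\zeta\|^2}{2s^2}\Big)\le\exp\Big(td+\frac{t\|y\|^2}{2s^2(1-t)}\Big).
$$
*(b) If $Z\ge0$ and $\mathbb Ee^Z\le e^a$, then $\|Z\|_{L^r}\le a+r$ for all $r\ge1$.*

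*Proof.* (a) By scaling, take $s=1$. With $Y$ independent of $\zeta$,
$$
\mathbb Ee^{t\|y+\zeta\|^2/2}=\mathbb Ee^{\sqrt t\langle Y,\,y+\zeta\rangle}\le\mathbb Ee^{\sqrt t\langle Y,y\rangle+t\|Y\|^2/2}=(1-t)^{-d/2}\exp\Big(\frac{t\|y\|^2}{2(1-t)}\Big).
$$
For $t\le1/2$ we have $(1-t)^{-1/2}\le e^t$.

(b) For every real $u$, $(u_+)^r\le r^re^u$. Taking $u=Z-a$ gives $\|(Z-a)_+\|_{L^r}\le r$, and $0\le Z\le a+(Z-a)_+$. ∎

## F Comparison of constants

This appendix justifies Remark 1 and is not used in the proof of Theorem 1. Let $C_Q$, $C_\Sigma$, $K_1$ and $c_d$ be the constants so named in [S], and put $K'=C_\Sigma C_Q$. Their definitions give
$$
C_Q\ge\frac4\mu,\qquad C_\Sigma\ge\frac{\max\{L_1,\,(k_0+1)/c_0\}}{\sqrt\lambda},\qquad K_1=\frac{\|x_0\|^2}{\alpha_0}+\frac{16\sigma^2(2d+1)}m.
$$
The isoperimetric constant satisfies $c_d\gtrsim d^{1/4}$ (Nazarov, 2003). Discarding positive terms in the formulas of [S] for the constants in (2), we obtain
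$$
C_1'\gtrsim W_{\max}(K'C_\xi)^3d^2+\frac{\sqrt d\,K'\|x_0\|}{\alpha_0},\qquad C_2'\gtrsim\frac{d^{1/4}K'L_H\,c_0K_1}{1-\gamma},\qquad C_3'\gtrsim\frac{d^{1/4}K'L\sqrt{c_0K_1}}{1-\gamma}.
$$

Multiplying the two conditions on $k_0$ in A5 gives $k_0\ge1/(m^2c_0)\ge L_1/m$. Put $\tau=\max\{1,1/(mc_0)\}$. Then
$$
K\tau\le K',\qquad 1\le\frac1{\mu\alpha_0}\le K'C_\xi,\qquad C_S\lesssim\frac{\tau\,c_0K_1}{1-\gamma}.
$$
Substituting these into the constants of Theorem 1 gives $C_i\lesssim C_i'$ for $i=1,2,3$.
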